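# A Poisson–Dirichlet Scaling Limit for Sub-Cauchy Sampling of Infinite-Variance Product Targets

Claude

*Autonomous unpublished manuscript*

## Abstract

We derive a high-dimensional scaling limit for the Sub-Cauchy Projection Sampler. The target has $d$ independent coordinates with a smooth symmetric density of tail index $\nu\in(0,2)$. The projection is centred, with a scalar scale that is bounded below and is $o(d^{1/\nu})$. In stationarity, with step-size of order $d^{-1/2-1/\nu}$, the ranked normalized squared coordinates converge on the time scale $d^{1+2/\nu}$ to an infinite-dimensional diffusion. With smaller, polynomially sized steps the limit is Petrov's two-parameter Poisson–Dirichlet diffusion. We also prove that the sampler reaches any fixed total variation accuracy from a warm start in $O(d^{1+2/\nu})$ iterations. No reversible sampler that moves in the plane spanned by its state and an isotropic random direction can improve this order. For Cauchy coordinates the order is $d^3$, and, if the scale diverges, the acceptance rate that maximizes the limiting angular jump is about $0.091$.

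## 1. Introduction

### 1.1 Independent heavy tails

Grazzi, Liu, Roberts and Yang (2026) introduced the Sub-Cauchy Projection Sampler (SCS), which runs a random-walk Metropolis chain on a spherical cap and projects it onto $\mathbb R^d$. They proved uniform ergodicity for positive continuous targets dominated by a multiple of the multivariate Cauchy density. Scaling limits and dimension-dependent mixing bounds are the first two open problems they list.

Heavy tails often enter a Bayesian model through *independent* priors, such as the Cauchy default of Gelman et al. (2008). All the regression experiments of Grazzi et al. use priors with coordinatewise heavy tails. The geometry of such laws is unlike that of a multivariate Cauchy law. A multivariate Cauchy vector has a uniform direction, whereas a vector of independent Cauchy variables points almost entirely along a few axes. For $d\ge2$ its law is not sub-Cauchy, so the uniform ergodicity theorem gives no guarantee.

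A sampler must replace the dominant coordinates by others. We determine how SCS does this and how long it takes.

### 1.2 Overview of our contributions

We consider smooth symmetric product targets with tail index $\nu<2$, and centred SCS with a scalar scale $R=o(d^{1/\nu})$ bounded away from zero. Assumptions 1 and 2 give the precise conditions.

- **Scaling limit.** In stationarity, the shares of the coordinates in the squared norm converge to a diffusion on the infinite simplex (Theorem 1). Its local speed is the acceptance probability, which depends on the state through the decay of the small shares. When the acceptance rate tends to one, the limit is the diffusion of Petrov (2009).
- **Mixing time.** The whole $d$-dimensional chain reaches any fixed total variation accuracy from a warm start in $O(d^{1+2/\nu})$ iterations (Theorem 2).
- **Optimality.** This order is a lower bound for every reversible *random-plane sampler* (Theorem 3). The class contains centred SCS with any scalar scale and step-size, isotropic random walks after any radial transformation, hit-and-run, and several slice samplers. The lower bound also holds for posteriors with bounded density relative to the product prior.

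### 1.3 Illustration on the product Cauchy distribution

Take independent standard Cauchy coordinates. The theorem of Roberts, Gelman and Gilks (1997) says that, under random-walk Metropolis, each fixed coordinate relaxes in order $d$ iterations. A fixed coordinate, however, is unlikely to be one of the dominant ones.

Heuristically, the many coordinates of order one limit an isotropic step to $d^{-1/2}$ per coordinate. The dominant coordinates have size $d$, so they need $(d/d^{-1/2})^2=d^3$ steps to move appreciably. SCS can also dilate the whole vector, but a dilation leaves the shares unchanged. Theorems 2 and 3 confirm the order $d^3$.

The limit also gives exact formulae. In the small-step regime, the stationary autocorrelation of $\sum_jY_j^4/\|Y\|^4$ at rescaled lag $t$ converges to $e^{-2t}$, for every $\nu\in(0,2)$.

### 1.4 Related work

Yang, Łatuszyński and Roberts (2024) study optimal scaling of the stereographic sampler on product targets with finite variance. Kamatani (2020) obtains limits for random-walk Metropolis on spherically symmetric heavy-tailed targets. Milinanni, Farghly and Yang (2026) prove polynomial warm-start bounds for SCS on convex measures in the sense of Borell. Those densities have convex upper level sets, which ours do not. Adaptive tuning of the projection is studied in *Beyond optimal scaling* (2026). Radial transformations are developed by Johnson and Geyer (2012) and Brešar and Mijatović (2026).

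Feng and Sun (2010) studied the Dirichlet form of Petrov's diffusion, and Costantini et al. (2017) obtained the process from Wright–Fisher models. Forman et al. (2023) study its path properties, including continuity of the diversity, which is closely related to Step 2 in Appendix A.4. We know of no earlier appearance of this process as the limit of a general-purpose Metropolis algorithm.

The use of Mosco convergence of Dirichlet forms in optimal scaling is due to Zanella, Bédard and Kendall (2017); see also Kuwae and Shioya (2003). The factor $d^{2/\nu}$ is familiar from weak Poincaré inequalities for heavy-tailed products (Barthe, Cattiaux and Roberto, 2005). The main difficulty here is that the limiting speed is degenerate and discontinuous on the simplex, so identifying the limit requires a density theorem (Proposition 1).

### 1.5 Outline and notation

Section 2 states the results, Section 3 treats tuning, and Section 4 discusses limitations. The Appendix contains the remaining proofs.

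**Notation.** The Euclidean or $\ell^2$ norm is $\|\cdot\|$, and $\mathbb R^d\subset\ell^2$. A function is *symmetric* if it is invariant under permutations and sign changes of coordinates. A law is $M$-*warm* if its density relative to the target is at most $M$. The variables $Z,Z_0,Z_1,Z_2$ are independent standard normals, with distribution function $\Phi$. Constants $c,C>0$ do not depend on $d$, and all estimates are for sufficiently large $d$.

## 2. Sampling products with infinite variance

### 2.1 Target and sampler

**Assumption 1.** The target is $\pi_d(y)=\prod_{j=1}^df(y_j)$, where $f=e^g$ is an even, positive $C^3$ density. For some $\nu\in(0,2)$ and $c_f>0$,
$$
r^{1+\nu}f(r)\to c_f,\qquad rg'(r)\to-(1+\nu)\qquad(r\to\infty),
$$
and $|g^{(k)}(r)|\le C(1+|r|)^{-k}$ for $k=1,2,3$.

Student's $t$ densities with $\nu<2$ satisfy this assumption. Put
$$
\alpha=\nu/2,\qquad b_d=(2c_fd/\nu)^{1/\nu},\qquad I_1=E\,g'(Y_1)^2,\qquad I_2=E\{1+Y_1g'(Y_1)\}^2 .
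$$

Place the observer on the vertical axis at a fixed latitude $\ell_o\in[1,2)$, and take the shift $\mu=0$. Write $s=\ell_o-1$ and $\zeta=(1-s^2)^{1/2}$. The bright side consists of the points $x=(x_{1:d},z)$ of the unit sphere with $z<s$. The projection and the transformed target are
$$
y=\frac{\ell_oR}{s-z}\,x_{1:d},\qquad 
\pi_S(x)\propto\frac{1-sz}{(s-z)^{d+1}}\,\pi_d(y). \tag{1}
$$
The Jacobian follows in polar coordinates from
$$
\frac{dz}{d\log\|y\|}=\frac{(s-z)(1-z^2)}{1-sz}. \tag{2}
$$

SCS draws $G\sim N(0,I_{d+1})$ and proposes
$$
x'=\frac{x+\delta}{\|x+\delta\|},\qquad \delta=h(G-\langle G,x\rangle x).
$$
We call the proposal *direct* if it lies on the bright side. Otherwise SCS steps out: it continues along the same great circle, in equal steps, until it returns to the bright side. A Metropolis test for $\pi_S$ follows. The resulting kernel $P_d$ is reversible (Grazzi et al., 2026), and we identify $x$ with $y$ throughout.

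**Assumption 2.** The scale $R=R_d$ and step-size $h=h_d$ satisfy $h\ge d^{-C}$ and
$$
R/b_d\to0,\qquad \frac{\zeta}{\ell_oR}\to\kappa\in[0,\infty),\qquad \frac{\sqrt d\,b_dh}{\zeta}\to\lambda\in[0,\infty).
$$

One unit of limiting time corresponds to $N_d=\zeta^2/(2h^2)$ iterations. If $\lambda>0$, then $N_d\asymp d^{1+2/\nu}$.

### 2.2 The scaling limit

Let $p(y)$ be the decreasing rearrangement of $(y_j^2/\|y\|^2)$. It belongs to
$$
\mathbb K=\Big\{p_1\ge p_2\ge\dots\ge0:\ \sum p_i\le1\Big\},
$$
which is compact in the product topology. Let $\mathcal P$ be the algebra generated by $1$ and $\varphi_m=\sum_ip_i^m$, $m\ge2$. Its elements are called *polynomials*. They are continuous and separate points, so they are dense in $C(\mathbb K)$. We write $F(y)$ for $F(p(y))$.

Let $\Xi=(\xi_1>\xi_2>\cdots)$ be a Poisson process on $(0,\infty)$ with intensity $\nu r^{-1-\nu}dr$, and let $\rho=\|\Xi\|$. Then $p(\Xi)$ has the Poisson–Dirichlet law $\mathrm{PD}(\alpha,0)$ (Pitman and Yor, 1997). Since $i\xi_i^\nu\to1$ almost surely,
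$$
\rho^{-\nu}=\lim_{i\to\infty}i\,p_i^\alpha .
$$
This limit is, up to a constant, the $\alpha$-diversity of $p$. In particular, $\rho$ and $\Xi$ are measurable functions of $p$.

Define
$$
a(u)=2E\,\Phi\Big\{-\frac u2\,(I_1+\kappa^2I_2Z^2)^{1/2}\Big\}
$$
and, for $F\in\mathcal P$ with $F_i=\partial F/\partial p_i$,
$$
\mathcal E(F)=E\Big[a(\lambda\rho)\Big\{\sum_ip_iF_i^2-\Big(\sum_ip_iF_i\Big)^2\Big\}\Big]
=\tfrac14E\big\{a(\lambda\rho)\rho^2\|\nabla F(\Xi)\|^2\big\}. \tag{3}
$$

**Theorem 1.** *Under Assumptions 1 and 2, the form (3) is closable in $L^2\{\mathrm{PD}(\alpha,0)\}$. If $Y^{(0)},Y^{(1)},\dots$ is the stationary SCS chain, then*
$$
\big(p(Y^{(\lfloor N_dt\rfloor)})\big)_{t\ge0}
$$
*converges weakly in $D([0,\infty),\mathbb K)$. The limit is the stationary Markov process whose semigroup is associated with the closure of $\mathcal E$, and it has continuous paths.*

*If $\lambda=0$, the limit is Petrov's diffusion with parameters $(\alpha,0)$, whose generator on $\mathcal P$ is*
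$$
\mathcal LF=\sum_{i,j}p_i(\delta_{ij}-p_j)F_{ij}-\alpha\sum_iF_i . \tag{4}
$$

As usual, (4) is evaluated where $\sum p_i=1$ and extended by continuity. It gives $\mathcal L\varphi_2=2(1-\alpha)-2\varphi_2$, and hence the autocorrelation in Section 1.3.

### 2.3 Mixing time and optimality

The time scale of the limit also suffices for the whole chain.

**Theorem 2.** *Let Assumptions 1 and 2 hold with $\lambda>0$. For every $M\ge1$ and $\varepsilon>0$ there is $C$ such that, for all large $d$ and every $M$-warm law $\mu_0$,*
$$
\|\mu_0P_d^n-\pi_d\|_{\rm TV}\le\varepsilon\qquad\text{whenever } n\ge Cd^{1+2/\nu}.
$$

**Definition 1.** A Markov kernel on $\mathbb R^d$ is a *random-plane sampler* if a transition from $Y$ to $Y'$ can be realized with $Y'\in\operatorname{span}(Y,G)$, where $G\sim N(0,I_d)$ is independent of $Y$.

The choice of a point in this plane may use any number of target evaluations. The definition covers:

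- centred SCS and stereographic samplers with any scalar scale and step-size;
- Metropolis algorithms with isotropic increments, also after a radial transformation;
- hit-and-run;
- geodesic slice sampling (Habeck et al., 2025) composed with the projection (1), a combination suggested by Grazzi et al.

**Theorem 3.** *Let Assumption 1 hold and let $M\ge1$. There is $c>0$, depending only on $f$ and $M$, such that the following holds for all large $d$. If $\tilde\pi\le M\pi_d$ is a probability density and $P$ is a $\tilde\pi$-reversible random-plane sampler, then some $2$-warm law $\mu_0$ satisfies*
$$
\|\mu_0P^n-\tilde\pi\|_{\rm TV}\ge c\qquad\text{for all } n\le cd^{1+2/\nu}.
$$

For example, $\tilde\pi$ may be a binary regression posterior with prior $\pi_d$ and marginal likelihood at least $1/M$.

## 3. Tuning parameters

Assumption 2 includes the usual stereographic choice $R\asymp\sqrt d$, for which $\kappa=0$. For $\ell_o=1$ it also includes the variational rule of Grazzi et al., restricted to centred projections with scalar scale. Their objective is then $-d\{\log R+E\,g(RW)\}$ plus a constant, where $W$ is standard Cauchy. Its minimizers do not depend on $d$.

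The forms (3) for different $\lambda$ weight the state space differently, so an optimal step-size refers to a chosen criterion. We use the expected value of $\sin^2\theta$, where $\theta\in[0,\pi/2]$ is the angle between the lines spanned by consecutive states.

**Corollary 1.** *Under Assumptions 1 and 2, the stationary acceptance rate converges to $E\,a(\lambda\rho)$, and*
$$
b_d^2\,E\sin^2\theta\to\lambda^2E\,a(\lambda\rho).
$$
*If $\nu=1$ and $\kappa=0$, the last expression is maximized at the acceptance rate $\Pr(|Z_1Z_2|>r_*)$, where $r_*$ maximizes $r^2\Pr(|Z_1Z_2|>r)$.*

*Proof.* The two limits are part of Lemma 3. For $\nu=1$ we have $Ee^{-v\rho^2}=e^{-\sqrt{\pi v}}$, so $\rho^2$ has the law of $\pi/(2Z_2^2)$. Hence $E\,a(\lambda\rho)=\Pr\{|Z_1Z_2|>\lambda(\pi I_1/8)^{1/2}\}$. ∎

The density of $|Z_1Z_2|$ is $2K_0/\pi$, where $K_0$ is the modified Bessel function. Thus $r_*K_0(r_*)=2\int_{r_*}^\infty K_0$. Numerically $r_*\approx1.67$, and the acceptance rate is about $0.091$, in place of the familiar $0.234$.

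## 4. Discussion

For the product targets considered here, SCS attains the best order available to reversible random-plane samplers. That order is far above the $O(d\log d)$ updates of a random-scan Gibbs sampler, which knows the coordinate axes. Several questions remain.

1. *Other regimes.* We do not treat $\nu\ge2$, off-centre observers or matrix scales. Scales $R$ of order $b_d$ or larger are covered by Theorem 3 only.
2. *High accuracy.* Theorem 2 fixes $M$ and $\varepsilon$, and gives no useful dependence on them. These targets violate the condition that Grazzi et al. show to be necessary for geometric ergodicity of SCS.
3. *Gradients and non-reversibility.* Theorem 3 does not apply to gradient-informed directions or to non-reversible chains.

## Appendix

### A.1 Proof of Theorem 3

Call an event *rare* if its probability is at most $\exp(-d^c)$. Under $\pi_d$,
$$
\Pr(\|Y\|\le r)\le\Pr(|Y_1|\le r)^d\le\exp(-cdr^{-\nu})\qquad(r\ge1). \tag{5}
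$$
For $r<1$ use $\Pr(|Y_1|\le r)\le\min(Cr,1-c)$. It follows that each moment of $b_d/\|Y\|$ is bounded, and that $\|Y\|\le C\sqrt d$ is rare. Both statements remain true under $\tilde\pi\le M\pi_d$.

**Lemma 1.** *Let $(Y,Y')$ be a stationary transition of a sampler as in Theorem 3. There are variables $X,X'\ge0$, each with tail at most $2e^{-cr^2}$, such that outside a rare event*
$$
\|Y\|\sin\theta\le C(1+X+X').
$$

*Proof.* Let $\omega,\omega'$ be the directions of $Y,Y'$. Let $\eta$ be the direction of $G-\langle G,\omega\rangle\omega$. After changing the signs of $\omega'$ and $\eta$ if necessary,
$$
\omega'=\omega\cos\theta+\eta\sin\theta .
$$
Put $\eta'=\omega\sin\theta-\eta\cos\theta$. If $\theta>0$, define
$$
X=|\langle\operatorname{sgn}\omega,\eta\rangle|,\qquad X'=|\langle\operatorname{sgn}\omega',\eta'\rangle|,
$$
with signs taken coordinatewise. Otherwise set $X=X'=0$.

Up to sign, $\eta$ is uniform on the unit sphere of $\omega^\perp$, which gives the tail bound for $X$. The variable $X$ is a function of $(Y,Y')$, and $X'$ is the same function of $(Y',Y)$. By reversibility they have the same law.

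If coordinate $j$ changes sign between $\omega$ and $\omega'$, then $\eta_j$ has the sign of $\omega'_j$. Since $\eta=\omega'\sin\theta-\eta'\cos\theta$,
$$
2\sum_{j:\,\omega_j\omega_j'<0}|\eta_j|
=\langle\operatorname{sgn}\omega'-\operatorname{sgn}\omega,\eta\rangle
\le X+X'+\|\omega'\|_1\sin\theta. \tag{6}
$$

Put $\tau=\|Y\|\sin\theta$. Outside a rare event, $\|G\|\le2\sqrt d\le\|Y\|$. Suppose $|Y_j|<\min(1,\tau/\sqrt d)$ and $\pm G_j\operatorname{sgn}Y_j\le-3$, with the sign used for $\eta$. Then $\eta_j$ has the opposite sign to $Y_j$ and $|\eta_j|\ge d^{-1/2}$, so coordinate $j$ changes sign.

For each fixed integer $1\le\tau\le\sqrt d$ and each sign, the number of such $j$ is binomial under $\pi_d$, with mean at least $c\tau\sqrt d$. Chernoff's inequality, a union bound and monotonicity in $\tau$ now give $c_1>0$ with the following property. Outside a rare event, the left side of (6) is at least $2c_1\min(\tau,\sqrt d)$ whenever $\tau\ge1$.

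Next choose $L$ with $\Pr(|Y_1|>L)\le c_1^2/8$ under $f$. Outside a rare event, at most $c_1^2d/4$ coordinates of $Y'$ exceed $L$ in modulus, and
$$
\|\omega'\|_1\le c_1\sqrt d/2+Ld/\|Y'\|\le c_1\sqrt d .
$$
The last term of (6) is then at most $c_1\min(\tau,\sqrt d)$. Thus $\tau\ge1$ implies $c_1\min(\tau,\sqrt d)\le X+X'$. The event $X+X'\ge c_1\sqrt d$ is rare, and the lemma follows. ∎

For $F\in\mathcal P$, the function $F(y)$ is bounded, even and homogeneous of degree zero. Its first two derivatives near the unit sphere are bounded uniformly in $d$. Writing $\Delta F=F(Y')-F(Y)$, we get
$$
|\Delta F|\le\sin\theta\,|\langle\nabla F(\omega),\eta\rangle|+C\sin^2\theta. \tag{7}
$$
Lemma 1 gives $E\sin^4\theta\le Cb_d^{-4}$, while $E\langle\nabla F(\omega),\eta\rangle^4\le Cd^{-2}$. Since $\nu<2$,
$$
E(\Delta F)^2\le C(d^{-1}b_d^{-2}+b_d^{-4})\le Cd^{-1-2/\nu}.
$$

Take $F=\varphi_2\in[0,1]$. Under $\pi_d$ it converges in law to $\varphi_2(\Xi)$, by (8) below. This limit has no atoms, because given the other points it is a nonconstant rational function of $\xi_1$. Hence $\operatorname{Var}_{\tilde\pi}F\ge c$, uniformly over $\tilde\pi\le M\pi_d$.

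Let $\mu_0$ have density $1+F-\tilde\pi(F)\le2$ relative to $\tilde\pi$. The spectral theorem and the inequality $1-r^n\le n(1-r)$ on $[-1,1]$ give
$$
\|\mu_0P^n-\tilde\pi\|_{\rm TV}\ge\operatorname{Cov}_{\tilde\pi}(F,P^nF)\ge\operatorname{Var}_{\tilde\pi}F-\tfrac n2E(\Delta F)^2 .
$$
This proves Theorem 3. ∎

### A.2 One step of SCS

From now on Assumptions 1 and 2 hold and $Y\sim\pi_d$. Let $\Xi_d$ be the decreasing rearrangement of $(|Y_j|/b_d)$, and put
$$
w_d(y)=(dI_2)^{-1/2}\sum_j\{1+y_jg'(y_j)\}.
$$
Then
$$
(\Xi_d,w_d)\Rightarrow(\Xi,w)\quad\text{in }\ell^2\times\mathbb R, \tag{8}
$$
where $w\sim N(0,1)$ is independent of $\Xi$. Indeed, the largest coordinates have the usual Poisson limit. The coordinates of $\Xi_d$ below $r$ have expected squared sum at most $Cr^{2-\nu}$. Finally, the summands of $w_d$ are bounded and centred, and conditioning on finitely many extremes shifts their mean by only $O_p(1/d)$.

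The kernel commutes with permutations and sign changes. When working with symmetric functions we may therefore take $Y=b_d\Xi_d$, on a probability space where (8) holds almost surely.

Let $\Lambda$ be the log Metropolis ratio of a direct proposal. Put $\varpi=\min(1,e^\Lambda)$ for a direct proposal and $\varpi=0$ otherwise. Let $A(x)=E_x\varpi$, and let $\mathcal A_K=\{K^{-1}\le\|y\|/b_d\le K\}$. With $u=\lambda\rho$, define
$$
w'=w-u\kappa\sqrt{I_2}\,Z_0,\qquad 
\Lambda_\infty=\tfrac12(w^2-w'^2)+u\sqrt{I_1}\,Z_1-\tfrac12u^2I_1,
$$
and $\bar a(\rho,w)=E\{\min(1,e^{\Lambda_\infty})\mid\rho,w\}$.

Given $(\rho,Z_0)$, the variable $\Lambda_\infty$ is normal with variance $u^2(I_1+\kappa^2I_2Z_0^2)$ and mean equal to minus half of that. Hence $E(\bar a\mid\rho)=a(\lambda\rho)$.

**Lemma 2.** *(i) For each $K$, we have $A\ge c_K>0$ on $\mathcal A_K$.*

*(ii) Suppose $m_d(Y)\in\mathbb R^d$ converges in $\ell^2$, in probability, to $m\perp\Xi$. Given $Y$, the proposal $y'$ is direct with probability tending to one. The conditional law of $(\Lambda,w_d(y'),\langle m_d,G\rangle)$ converges in probability to that of $(\Lambda_\infty,w',\|m\|Z_2)$.*

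*Proof.* The following estimates are uniform on $\mathcal A_K$. The gap $t=s-z$ equals $\ell_oR(1-z^2)^{1/2}/\|y\|$. Therefore $t\to0$ and $h/t=O(d^{-1/2})$. Also $dh\to0$, because $\nu<2$. The proposed gap $t'$ satisfies
$$
\|x+\delta\|\,t'=t-\delta_{d+1}+s(\|x+\delta\|-1), \tag{9}
$$
where $\|x+\delta\|-1=O_p(dh^2)=o_p(h)$. So the proposal is direct with probability tending to one.

By (1), $y_j'=e^\gamma(y_j+\sigma G_j)$, where
$$
e^\gamma=\frac{t(1-h\langle G,x\rangle)}{\|x+\delta\|t'},\qquad 
\sigma=\frac{\ell_oRh}{t(1-h\langle G,x\rangle)} .
$$
Write $\omega=y/\|y\|$ and $Z_0=(1-z^2)^{1/2}G_{d+1}-z\langle G,\omega\rangle$. Then $\delta_{d+1}=h(1-z^2)^{1/2}Z_0$, and
$$
\gamma=(h/t)\{\zeta Z_0+o_p(1)\}. \tag{10}
$$
Both $\gamma$ and $\sigma$ are $O_p(d^{-1/2})$. The Jacobian in (1) contributes $d\gamma+o_p(1)$ to $\Lambda$, since $dh\to0$.

By Assumption 1, the derivatives of $(\gamma,r)\mapsto g\{e^\gamma(y_j+r)\}$ of orders one to three are bounded near the origin, uniformly in $y_j$. Taylor expansion gives
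$$
\begin{aligned}
\Lambda={}&\gamma\sqrt{dI_2}\,w_d+\sigma\sum_jg'(y_j)G_j
+\frac{\gamma^2}2\sum_j\{y_jg'(y_j)+y_j^2g''(y_j)\}\\
&+\frac{\sigma^2}2\sum_jg''(y_j)G_j^2+o_p(1).
\end{aligned} \tag{11}
$$
The mixed second-order term is $O_p(d^{-1/2})$, because it is $\gamma\sigma$ times a Gaussian sum with bounded coefficients.

All terms of (11) after the first are uniformly tight. By (10), the first is nonnegative with probability at least $1/2-o(1)$. This proves (i).

For (ii), note that $\sqrt d\sigma=u+o_p(1)$ and $\sqrt d\gamma=u\kappa Z_0+o_p(1)$. Integration by parts gives
$$
Eg''(Y_1)=-I_1,\qquad E\{Y_1g'(Y_1)+Y_1^2g''(Y_1)\}=-I_2 .
$$
Apply the law of large numbers in (11). A first-order expansion similarly gives $w_d(y')=w_d-\gamma\sqrt{dI_2}+o_p(1)$.

It remains to check independence. The vector $(g'(Y_j)/\sqrt d)_j$ is bounded in $\ell^2$ and tends weakly to zero. It is thus asymptotically orthogonal to $\omega$ and $m_d$, which converge strongly and are asymptotically orthogonal to each other. The three Gaussian variables involved are therefore asymptotically independent. ∎

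Define $\mathcal E_d(U)=\tfrac12N_dE(\Delta U)^2$ for a stationary transition.

**Lemma 3.** *For $F\in\mathcal P$, we have $\mathcal E_d(F)\to\mathcal E(F)$ and $E(\Delta F)^4\le Ch^4$. The two limits in Corollary 1 hold.*

*Proof.* Consider first the stepping-out moves. Outside an event of probability smaller than every power of $d$, the conclusion of Lemma 1 holds and
$$
|\delta_{d+1}|/h,\quad X,\quad X',\quad \sqrt d\,|\langle\nabla F(\omega),\eta\rangle|
$$
are all at most $\log d$. By (9), stepping out then requires $t\le h\log d$, so $\|Y\|\ge c/(h\log d)$. Lemma 1 gives $\sin\theta\le Ch\log^2d$, and (7) gives $|\Delta F|=o(h)$. The exceptional event is negligible because $h\ge d^{-C}$. These moves therefore affect none of the assertions.

A direct proposal has the direction of $\omega+\delta_{1:d}/(1-z^2)^{1/2}$. By (1), $(1-z^2)^{-1/2}\le C(1+R/\|Y\|)$, which has bounded moments. Since $dh\to0$,
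$$
\frac{F(y')-F(Y)}h=\frac{\langle\nabla F(\omega),G\rangle}{\zeta}+o(1)
$$
in every $L^k$. This gives the fourth moment bound. Lemma 2 with $m_d=\nabla F(\omega)$ gives $\mathcal E_d(F)\to\mathcal E(F)$.

For the proposed angle, $\sin^2\theta/(dh^2)\to\zeta^{-2}$ in probability. The bound $\sin^2\theta\le\|\delta\|^2/(1-z^2)$ provides uniform integrability, and Lemma 2 gives the remaining limits. ∎

### A.3 Smoothing and proof of Theorem 2

Gradients are now taken in $\xi=y/b_d$. For a vector $B$, write $B^\perp$ for its component orthogonal to $\xi$.

A *test field* is a finite sum of fields $B_i=\Psi(\xi)\vartheta(\xi_i)$ in which:

- $\vartheta$ is odd and smooth, with compact support not containing zero;
- $\Psi$ is a bounded symmetric $C^1$ function on $\ell^2$ with bounded gradient, vanishing outside some annulus $K^{-1}\le\|\xi\|\le K$.

In an *extended* test field, $\Psi$ may also depend on $w$, with the same regularity. In dimension $d$ we substitute $w_d$ for $w$.

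For bounded $U$, define
$$
\tilde U(x)=\frac{E_x\{\varpi U(x')\}}{A(x)},\qquad V=h^{-2}\{P_d(U^2)-(P_dU)^2\}.
$$

**Lemma 4.** *The function $\tilde U$ is locally Lipschitz, and almost everywhere on $\mathcal A_K$,*
$$
|\tilde U-P_dU|\le C_Kh\sqrt V,\qquad\|\nabla\tilde U\|\le C_K\sqrt V. \tag{12}
$$
*For an extended test field $B$ we have $|\langle B,\nabla\tilde U\rangle|\le\Theta_d\sqrt V$, where $\Theta_d$ does not depend on $U$ and*
$$
\Theta_d\to\frac{\zeta\|B^\perp\|}{\rho\sqrt{\bar a}}\quad\text{in }L^2 .
$$

*Proof.* Accepted direct moves form part of $P_d$, so
$$
E_x[\varpi\{U(x')-\tilde U(x)\}^2]+A(\tilde U-P_dU)^2\le h^2V. \tag{13}
$$
With Lemma 2(i), this proves the first bound.

On the hemisphere $\langle x,x'\rangle>0$, the proposal density is
$$
q(x,x')\propto\langle x,x'\rangle^{-d-1}\exp\{-(\langle x,x'\rangle^{-2}-1)/(2h^2)\}.
$$
It extends smoothly by zero. For a tangent vector $v$ at $x$, with $x'$ held fixed,
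$$
h\,\partial_v\log q=\{1+\|\delta\|^2-(d+1)h^2\}\langle v,G\rangle,\qquad 
|\partial_v\log\varpi|\le|\partial_v\log\pi_S(x)| .
$$
Thus $\tilde U$ is locally Lipschitz, and almost everywhere
$$
A\,\partial_v\tilde U=E_x[\varpi\{U(x')-\tilde U(x)\}\,\partial_v\log(q\varpi)].
$$
By (13) and Cauchy–Schwarz, $|\partial_v\tilde U|\le\Theta_d\sqrt V$, with
$$
\Theta_d=A^{-1}\Big[\{E_x\varpi\langle v,G\rangle^2\}^{1/2}+Cdh^2\|v\|+h|\partial_v\log\pi_S|\Big].
$$

Let $v$ be the image on the sphere of a vector $B$ in $\xi$-space. By (1) and (2), uniformly on $\mathcal A_K$,
$$
v=\frac{\zeta B^\perp}{\|\xi\|}+o(\|B\|),\qquad 
|\partial_v\log\pi_S|\le b_d\Big|\sum_jB_jg'(y_j)\Big|+C_Kd\|B\| .
$$
Since $hb_d\sqrt d$ is bounded, $\Theta_d\le C_K\|B\|$. This completes (12).

For an extended test field, let $n_B$ count the coordinates lying in the supports of its functions $\vartheta$. This count is binomial with bounded mean, so it has bounded moments. On these coordinates $b_dg'(y_j)$ is bounded. Hence $h|\partial_v\log\pi_S|\to0$ in probability. Lemma 2(ii) identifies the limit of $\Theta_d$, and $\Theta_d\le Cn_B$ gives convergence in $L^2$. ∎

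*Proof of Theorem 2.* By Muckenhoupt's (1972) criterion, the Poincaré constant of $f$ conditioned on $[-m,m]$, $m\ge1$, is at most
$$
4\sup_{0<r<m}\int_r^mf\int_0^r\frac1f\le Cm^2 .
$$
By tensorization, the law of $\xi$ conditioned on the box $[-L,L]^d$ has Poincaré constant at most $CL^2$. The complement of the box has probability at most $CL^{-\nu}$.

Choose a radial cutoff $0\le\chi\le1$ supported in $\mathcal A_K$ and equal to one on $\mathcal A_{K/2}$. We can take its gradient to be at most $CK$ on the inner transition region and $C/K$ on the outer one. By (5) and (8),
$$
\lim_{K\to\infty}\limsup_d\{E\|\nabla\chi\|^2+\Pr(\chi\ne1)\}=0 .
$$
Apply the Poincaré inequality on the box to $\chi\tilde U$ and use (12). This gives
$$
\operatorname{Var}(P_dU)\le C_{K,L}EV+C\{L^{-\nu}+L^2E\|\nabla\chi\|^2+\Pr(\chi\ne1)\}\|U\|_\infty^2 .
$$
Given $\varepsilon'>0$, choose $L$ and then $K$ large to obtain
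$$
\operatorname{Var}(P_dU)\le Ch^{-2}(\|U\|_2^2-\|P_dU\|_2^2)+\varepsilon'\|U\|_\infty^2 .
$$

Let $U_0=d\mu_0/d\pi_d$. Apply this inequality to $U_0,P_dU_0,\dots,P_d^{n-1}U_0$ and average. The variances are nonincreasing, so
$$
\operatorname{Var}(P_d^nU_0)\le M^2\{C/(nh^2)+\varepsilon'\}.
$$
The left side bounds the squared total variation distance, and $h^{-2}\asymp d^{1+2/\nu}$. ∎

### A.4 The domain of the limiting form

For a test field put
$$
\operatorname{div}B=\sum_i\{\partial B_i/\partial\xi_i-(1+\nu)B_i/\xi_i\}.
$$
This variable is square integrable. We say that $U(\Xi)\in L^2$ has *weak gradient* $D$ if $D$ is $\ell^2$-valued, is square integrable on annuli, and satisfies
$$
E\langle D,B\rangle=-E(U\operatorname{div}B)\quad\text{for all test fields }B. \tag{14}
$$
The weak gradient is unique. Indeed, a difference $D$ of two weak gradients satisfies $\sum_i\vartheta(\xi_i)D_i=0$ almost surely for each $\vartheta$, and the points $\xi_i$ are distinct.

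Mecke's formula and one-dimensional integration by parts show that a polynomial $F$ has weak gradient $\nabla F$. Since $a(\lambda\rho)$ is bounded below on annuli, (14) passes to limits in the norm of the form. Thus $\mathcal E$ is closable.

**Proposition 1.** *Let $U$ be bounded, with weak gradient $D$ satisfying $\langle D,\Xi\rangle=0$ and $E\{a(\lambda\rho)\rho^2\|D\|^2\}<\infty$. Then $U$ is in the domain of the closure of $\mathcal E$, and*
$$
\mathcal E(U)=\tfrac14E\{a(\lambda\rho)\rho^2\|D\|^2\}.
$$

*Proof.* **Step 1: $\lambda=0$.** Here $a=1$. For $F\in\mathcal P$, put $B_i=2\xi_iF_i$. Then $B-\rho^2\nabla F$ is parallel to $\Xi$, and
$$
\frac{\partial B_i}{\partial\xi_i}-(1+\nu)\frac{B_i}{\xi_i}
=4\Big(p_iF_{ii}-p_i\sum_jp_jF_{ij}-\alpha F_i\Big).
$$
These terms are $O(p_i)$, and they sum to $4\mathcal LF$.

To obtain a test field, multiply $B_i$ by a smooth cutoff of $\xi_i/r$ that removes $|\xi_i|\le r$, and by a smooth cutoff of $(\log\rho)/L$. Differentiating the cutoffs adds at most $C\sum_{\xi_i\le2r}p_i+C/L$ to the divergence. Also $\sum_i|D_iB_i|\le C\rho\|D\|$. Letting $r\to0$ and $L\to\infty$ in (14) gives
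$$
\tfrac14E\{\rho^2\langle D,\nabla F\rangle\}=-E(U\mathcal LF). \tag{15}
$$

Give $\varphi_m$ degree $m$. The operator $\mathcal L$ preserves the finite-dimensional space $\mathcal P_n$ of polynomials of degree at most $n$. Let $U_n$ be the $L^2$ projection of $U$ onto $\mathcal P_n$, so that $U_n\to U$.

Identity (15), applied to $U$ and to $U_n$, shows that $\rho\nabla U_n$ is the orthogonal projection of $\rho D$ onto $\rho\nabla\mathcal P_n$. These projections converge. By uniqueness of weak gradients their limit is $\rho D$, which settles this case.

**Step 2: cutoffs for $\lambda>0$.** We need to remove the region where $\rho$ is large. A function of $\rho$ will not do, because its gradient is not orthogonal to $\Xi$. Instead we estimate $\rho$ from the shares.

Choose $\vartheta\in C_c^\infty(1,2)$, nonnegative, with $\int\vartheta(r)\nu r^{-1-\nu}dr=1$. Put
$$
M_k=2^{-k\nu}\sum_i\vartheta(2^k|\xi_i|/\rho),\qquad r_k=2^{-k\nu/4}.
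$$
Each $M_k$ is $C^1$ and homogeneous of degree zero. At most $4^k$ terms contribute, so $\rho\|\nabla M_k\|\le C4^k$.

Write $\#\{i:\xi_i>r\}=\Pi(r^{-\nu})$, where $\Pi$ is a unit Poisson process, and let $n=2^{k\nu}$. Integration by parts gives
$$
|M_k-\rho^{-\nu}|\le\frac Cn\sup_{\tau\le n\rho^{-\nu}}|\Pi(\tau)-\tau| .
$$
Since $\rho^{-\nu}\le\xi_1^{-\nu}$, which is standard exponential, $\rho^{-\nu}$ exceeds $n^{1/4}$ with probability at most $\exp(-n^{1/4})$. The exponential maximal inequality for $\Pi$, on $[0,n^{5/4}]$ at level $cn^{3/4}$, now yields
$$
\Pr(|M_k-\rho^{-\nu}|>r_k)\le Ce^{-c/r_k}. \tag{16}
$$
In particular $M_k\to\rho^{-\nu}$ almost surely.

Let $0\le\psi\le1$ be smooth, equal to one on $[-2,2]$ and zero outside $[-3,3]$. Put $S_K=\sum_{k\ge K}r_k$ and
$$
\chi_K=\Big\{1-\psi\Big(\frac{M_K}{2S_K}\Big)\Big\}\prod_{k\ge K}\psi\Big(\frac{M_{k+1}-M_k}{r_k}\Big).
$$
If $\chi_K\ne0$, then $\rho^{-\nu}\ge4S_K-3S_K=S_K$. By (16), $\chi_K\to1$ in probability.

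For the $k$th factor in the product, $\rho$ times the norm of the gradient is at most $C8^k$. This gradient vanishes outside an event of probability $Ce^{-c/r_k}$. The corresponding $L^2$ norms are summable. So the gradients of the partial products converge in $L^2(\rho^2\,d\Pr)$ to a limit $\nabla\chi_K\perp\Xi$.

For the first factor, $\rho$ times the norm of the gradient is at most $C8^K$, and it vanishes unless $M_K\le6S_K$. Outside the event in (16), this forces $\rho^{-\nu}\le7S_K$. Since $a(u)\le e^{-I_1u^2/8}$, we then have $a(\lambda\rho)\le\exp(-cS_K^{-2/\nu})$. Consequently
$$
E\{a(\lambda\rho)\rho^2\|\nabla\chi_K\|^2\}\to0. \tag{17}
$$

**Step 3: conclusion.** Multiplication by a partial product preserves test fields. Passing to the limit shows that $\chi_KU$ has weak gradient $\chi_KD+U\nabla\chi_K$, which is orthogonal to $\Xi$.

Since $a(\lambda\rho)$ is bounded below where $\chi_K\ne0$, Step 1 applies to $\chi_KU$. It is therefore a limit of polynomials in the unweighted norm, and hence in the weighted one, because $a\le1$. By (17) and dominated convergence, $\chi_KU$ and its gradient converge to $U$ and $D$ in the weighted norm. ∎

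### A.5 Proof of Theorem 1

**Lemma 5.** *Let $U_d$ be symmetric and uniformly bounded. Suppose that, along a subsequence, $\mathcal E_d(U_d)\to L<\infty$ and $U_d(Y)\to\hat U$ weakly in $L^2$. Then $U=E(\hat U\mid\Xi)$ is in the domain of the closed form, and $\mathcal E(U)\le L$.*

*Proof.* We have $EV\le4\mathcal E_d(U_d)/\zeta^2$ and $\|P_dU_d-U_d\|_2=O(h)$. By (12), $\tilde U_d-U_d\to0$ in $L^2$ on each annulus.

Let $B$ be an extended test field, and integrate $\langle B,\nabla\tilde U_d\rangle$ by parts under $\pi_d$. The resulting divergence is bounded by $Cn_B$. It converges to $\operatorname{div}B$, since $b_dg'(b_dr)\to-(1+\nu)/r$ and differentiation through $w_d$ contributes $O(n_B/\sqrt d)$. Lemma 4 and Cauchy–Schwarz give
$$
\{E(\hat U\operatorname{div}B)\}^2\le4L\,E\frac{\|B^\perp\|^2}{\rho^2\bar a}. \tag{18}
$$

Suppose $\lambda\kappa>0$. We show that $E(\hat U\mid\Xi,w)=U$. Let $Q_\rho$ be the kernel that proposes $w'$ and accepts with probability $\min(1,e^{\Lambda_\infty})$. Take $\Psi$ as in a test field and $\beta$ bounded and Lipschitz. By reversibility and Cauchy–Schwarz,
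$$
E[U_d\,(I-P_d)\{\Psi\beta(w_d)\}]=O(h).
$$
One step changes $\xi$ by $o_p(1)$, so Lemma 2 yields
$$
E\{\hat U\,\Psi(\Xi)(\beta-Q_\rho\beta)(w)\}=0 .
$$
Thus, for almost every $\Xi$, the measure with density $E(\hat U\mid\Xi,w)$ relative to $N(0,1)$ is $Q_\rho$-invariant. Taking $U_d=1$ shows that $N(0,1)$ is invariant too. The kernel has an everywhere positive density component, so its invariant probability is unique. The bounded density is therefore constant in $w$, as claimed.

Now let $B$ be an ordinary test field. Apply (18) to $\beta(\rho,w)B$, where $\beta$ is smooth, is bounded with bounded derivatives, and satisfies $E(\beta\mid\rho)=1$. The left side equals $\{E(U\operatorname{div}B)\}^2$. Letting $\beta$ converge boundedly to $\bar a/a(\lambda\rho)$ on the annulus supporting $B$ gives
$$
\{E(U\operatorname{div}B)\}^2\le4L\,E\frac{\|B^\perp\|^2}{\rho^2a(\lambda\rho)}. \tag{19}
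$$
If $\lambda\kappa=0$, then $\bar a=a(\lambda\rho)$ and (19) follows directly from (18).

By (19) and the Riesz representation theorem, $U$ has a weak gradient $D\perp\Xi$ with $E\{a(\lambda\rho)\rho^2\|D\|^2\}\le4L$. Proposition 1 completes the proof. ∎

*Resolvents.* Fix $H\in C(\mathbb K)$. The function $U_d=\{I+N_d(I-P_d)\}^{-1}H$ is symmetric and bounded by $\|H\|_\infty$. It minimizes
$$
\mathcal J_d(U)=\mathcal E_d(U)+E(U-H)^2 .
$$
Let $U_*$ be the unique minimizer of the corresponding functional $\mathcal J$ for the closed form. Testing with polynomials and using Lemma 3 gives $\limsup\mathcal J_d(U_d)\le\mathcal J(U_*)$.

Along any subsequence as in Lemma 5,
$$
\liminf\mathcal J_d(U_d)\ge\mathcal E(U)+E(\hat U-H)^2=\mathcal J(U)+E(\hat U-U)^2 .
$$
Hence $\hat U=U=U_*$ and $E(U_d-H)^2\to E(U_*-H)^2$. It follows that $U_d\to U_*$ strongly in $L^2$. Resolvents are contractions and $C(\mathbb K)$ is dense, so the same holds with $H$ replaced by any strongly convergent sequence of symmetric functions $H_d$.

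*Finite-dimensional distributions.* By iteration and the Stone–Weierstrass theorem, strong convergence holds for every continuous function of $N_d(I-P_d)$ that vanishes at infinity. In particular, the spectral measures of $H_d$ are tight.

The functions $(1-r/N_d)^{n_d}$, with $n_d/N_d\to t$, are bounded by one on $[0,2N_d]$ and converge locally uniformly to $e^{-tr}$. Therefore $P_d^{n_d}H_d\to T_tH$ strongly, where $T_t$ is the semigroup of the closed form. The Markov property now gives convergence of the finite-dimensional distributions.

*Tightness.* We use the forward–backward decomposition of Lyons and Zheng (1988). For $F\in\mathcal P$, the increment of $F+P_dF$ over $n$ steps equals
$$
\sum_{k<n}\{F(Y^{(k+1)})-P_dF(Y^{(k)})\}-\sum_{k<n}\{F(Y^{(k)})-P_dF(Y^{(k+1)})\}.
$$
The first sum is a martingale, and the second is a martingale in reversed time. By Lemma 3, their increments and $P_dF-F$ have fourth moments $O(h^4)$. Burkholder's inequality gives
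$$
E\{F(Y^{(n)})-F(Y^{(0)})\}^4\le C(n/N_d)^2\qquad(n\ge1).
$$
Kolmogorov's criterion shows that the linearly interpolated processes are tight. The same bound shows that the largest jump on a bounded time interval tends to zero. Since $\mathbb K$ is compact and the $\varphi_m$ separate its points, the $\mathbb K$-valued processes are tight and their limit is continuous.

Finally, let $\lambda=0$. By (15), the generator of $T_t$ agrees with $\mathcal L$ on each invariant space $\mathcal P_n$. These spaces have dense union, so $T_t$ is the semigroup of Petrov's diffusion. ∎
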